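# How Many Leaves Must a Hamming Range Query Probe? Nearly Tight Bounds for Space Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hamming Weight Tree stores each binary code in one leaf and answers queries of any radius $r$. Its expected search cost on $n$ uniform $p$-bit codes is bounded by $O(p\log p(\log n)^{4r})$. We ask how far an index of this form can be improved. For a partition of the binary cube into regions of measure at most $1/n$, we count the regions, empty or not, that the worst query ball meets. We prove that this number is always $\Omega(\min\{r^2/\log 2r,\ \log n/\log p\})$. Conversely, fix $0<\varepsilon<1/2$ and let $p$ lie between a sufficiently large power of $\log n$ and $n$. A probabilistic construction then gives one partition, defined on Hamming weights of substrings, that achieves $O(\min\{r^2(\log\log n)^{10},\ \log n/\log p\})$ for all $r\le p^{\varepsilon}$ simultaneously. The lower bound extends, in a weaker form, to indexes that store several copies of each code.

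**Index Terms**—Nearest neighbor search, binary codes, Hamming weight, space partitioning, lower bounds

## 1 Introduction

The $r$-neighbor problem asks for all codes of a dataset that lie within Hamming distance $r$ of a query. A natural way to solve it online is to partition the space of codes into regions. A new code is stored with its region, and a query probes every region that meets its ball. Such an index keeps one copy of each code and does not fix the radius in advance. The second property matters for $K$ nearest neighbor search, where the radius grows until enough codes are found.

The Hamming Weight Tree (HWT) of Eghbali, Ashtiani and Tahvildari [1] is an index of this kind. Its regions are defined by the Hamming weights of substrings. For $n$ uniform codes of length $p$, Theorem 1 of [1] bounds the expected search cost by $O(p\log p(\log n)^{4r})$. To reduce the exponential dependence on $r$, the authors suggest a forest of trees and leave its analysis open. This raises the question: *what is the best dependence on the radius that a single partition can have?*

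We show that the answer is quadratic, until it reaches a ceiling of order

$$h=\log n/\log p .$$

Let $P(r)$ be the largest number of regions met by a ball of radius $r$, and suppose that every region has measure at most $1/n$.

- Every such partition has $P(r)=\Omega(\min\{r^2/\log 2r,\ h\})$, whatever the shape of its regions (Theorem 1).
- For fixed $0<\varepsilon<1/2$ and $(\log n)^{C(\varepsilon)}\le p\le n$, there is one partition with $P(r)=O(\min\{r^2(\log\log n)^{10},\ h\})$ for all $r\le p^\varepsilon$ (Theorem 2).

In this range the bounds differ by a factor $(\log\log n)^{O(1)}$. They agree up to a constant factor once $r\ge\sqrt{h\log 2h}$.

The lower bound concerns the worst query and counts regions whether or not they hold data. It is not a bound on the running time of arbitrary data structures. The upper bound uses a data-independent table whose existence we prove by a probabilistic argument. Its constants are large, and we make no claim about practical code lengths.

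## 2 Background Review

Several exact methods replicate the data. Multi-index hashing [2] with $r+1$ tables answers a query with $r+1$ probes. Errata trees [3] and their space-efficient successors [4] handle arbitrary datasets, with a maximum radius fixed in advance. None of these is a single partition.

Lower bounds for bucketing usually rest on expansion, from Rivest's analysis of best-match search [5] to the list-of-points bounds of Andoni et al. [6]. When $r^2\log n\le p$, a ball of measure $1/n$ grows by only a constant factor when thickened by $r$. Expansion therefore says little about the radii considered here.

The closest earlier work comes from dimension theory. With $d+1$ shifted grids, one can partition $\mathbb{R}^d$ so that every small ball meets at most $d+1$ bounded cells, and Lebesgue's covering theorem shows that this is optimal. See [7] for shifted grids in nearest neighbor search and [8] for recent quantitative results. Applied to Hamming weights, these grids give the $O(h)$ part of Theorem 2.

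The lattice $\mathbb{Z}^d$ with the $\ell_1$ metric behaves differently. Dranishnikov and Sapir [9] study how many colors are needed to keep monochromatic paths with steps of length $\lambda$ uniformly bounded. They relate this to the Hex theorem [10], which gives a lower bound of order $\min\{d,\lambda\}$. Proposition 1 raises it to order $\min\{d,\lambda^2/\log\lambda\}$. Mirzakhani and Vondrák [11] found Sperner labelings with at most four labels on each set $\{\mathbf b+\mathbf e_1,\dots,\mathbf b+\mathbf e_d\}$, and Papaz and Jojić [12] reduced four to two. Those results do not cover full balls.

We borrow several ideas. Rounding a fixed point and then applying concentration is how Azrieli and Shmaya [13] find pure approximate equilibria in Lipschitz games. Our construction uses randomly shifted distances [14], repeated partial decompositions [15], Beck's shattering argument [16], and a grouping of rare failures into islands in the manner of Gács [17].

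## 3 Lower Bound on the Number of Probes

We write $B(x,r)$ for the closed ball of radius $r$. Query radii are positive integers, $p\geq2$, and $\log$ has base two. The cube $\{0,1\}^p$ carries the uniform probability measure.

An *index with $u$ copies* is a family of subsets of $\{0,1\}^p$, called regions, such that every code lies in at least one and at most $u$ of them. It is *$n$-fine* if every region has measure at most $1/n$. Its *probe count* $P(r)$ is the least $P$ such that every ball of radius $r$ can be covered by at most $P$ regions. The case $u=1$ is a partition.

As in [1], the *pattern* $Q_d(\mathbf b)\in\mathbb{Z}^d$ lists the Hamming weights of $d$ disjoint substrings of $\mathbf b$, each of length $\lfloor p/d\rfloor$ or $\lceil p/d\rceil$. The $\ell_1$ distance between two patterns is at most the Hamming distance between their codes.

One full level of the HWT has a region for each pattern. It can be $n$-fine only if $d\ge\log n/\log(p+1)$. Flipping one bit in each of $r$ substrings shows that it has $P(r)\ge\binom dr$.

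### 3.1 Covers of a Grid

We first treat grids, using two classical facts.

- *The Poincaré–Miranda theorem* [18]. Let $\phi_1,\dots,\phi_k$ be continuous on $[0,N]^k$, with $\phi_i\le0$ where $z_i=0$ and $\phi_i\ge0$ where $z_i=N$. Then they have a common zero.
- *The bounded differences inequality* [19]. Let $\phi$ be a function of $k$ independent variables, each of which can change it by at most one. For $a\geq0$, each of the events $\phi\ge\mathbb E\phi+a$ and $\phi\le\mathbb E\phi-a$ has probability at most $e^{-2a^2/k}$.

The first fact finds a unit cube on which many labels occur. Its diameter is $k$, but the second fact shows that the labels come within about $\sqrt k$ of each other.

**Proposition 1.** *Let $k=4uP$, and give $\Gamma=\{0,\dots,N\}^k$ the $\ell_1$ metric. Suppose that a family of subsets of $\Gamma$ has these properties: every point lies in at most $u$ sets, no set meets two opposite faces, and every ball of radius $r$ is covered by at most $P$ sets. Then*

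$$r^2<8u^2P\ln(4uP+2). \tag{1}$$

**Proof.** Label each set by the least $i$ for which it meets the face $t_i=0$, or by $0$ if there is no such $i$. Let $U(t)$ be the labels of the sets containing $t$. Let $V(t)$ be the labels of at most $P$ sets that cover $B(t,r)$. Then

$$\|t-t'\|_1\le r\quad\Longrightarrow\quad U(t)\cap V(t')\ne\emptyset. \tag{2}$$

For $z\in[0,N]^k$, round each coordinate independently to an adjacent integer, preserving its mean. Call the resulting distribution $\nu_z$. The functions $f_i(z)=\nu_z\{t:i\in U(t)\}$, for $0\le i\le k$, are continuous and sum to at most $u$.

For $i\ge1$, we have $f_0(z)=0$ when $z_i=0$, and $f_i(z)=0$ when $z_i=N$. Applying the Poincaré–Miranda theorem to $f_0-f_i$ gives a point $z$ with

$$f_0(z)=\dots=f_k(z)\le u/(k+1).$$

Write $\nu=\nu_z$. For independent $t,t'\sim\nu$, the sets $U(t)$ and $V(t')$ intersect with probability at most $uP/(k+1)<1/4$. By Markov's inequality, with probability at least $1/2$ the value $S=U(t)$ satisfies

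$$\nu\{t':V(t')\cap S=\emptyset\}\ge1/2. \tag{3}$$

The map $U$ takes at most $(k+2)^u$ values. Hence some $S$ satisfies both (3) and $\nu(A)\ge\frac12(k+2)^{-u}$, where $A=\{t:U(t)=S\}$.

Let $\phi$ be the distance to $A$. It vanishes on $A$, and by (2) it exceeds $r$ on the set in (3). The two tails of the bounded differences inequality give

$$\mathbb E\phi\le\sqrt{\tfrac k2\ln\tfrac1{\nu(A)}},\qquad r<\mathbb E\phi+\sqrt{\tfrac k2\ln2}.$$

Therefore $r^2<k\,(u\ln(k+2)+2\ln2)\le2ku\ln(k+2)$. □

In particular, every partition of $\mathbb{Z}^d$ into uniformly bounded cells has a ball of radius $r$ that meets $\Omega(\min\{d,r^2/\log 2r\})$ cells. To see this, apply the proposition to a large grid whenever $4P\le d$. The bound on colorings in Section 2 follows for $\lambda\geq2$, since a ball of radius $\lfloor\lambda/2\rfloor$ meets at most one $\lambda$-connected component of each color.

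### 3.2 Indexes on Binary Codes

A region of small measure can have large diameter, so Proposition 1 does not apply directly. We handle this by mapping a grid into the cube at random.

**Theorem 1 [Lower Bound].** *Let $P=P(r)$ be the probe count of an $n$-fine index with $u$ copies. Then*

$$uP\ge\frac{\log n}{12\log(p+1)}\qquad\text{or}\qquad 8u^2P\ln(4uP+2)>r^2 .$$

*In particular, every $n$-fine partition has $P(r)=\Omega(\min\{r^2/\log 2r,\ h\})$.*

**Proof.** Put $k=4uP$ and suppose that the first inequality fails, so that $(p+1)^{3k}<n$. Choose independent uniform codes $\mathbf a_0,\dots,\mathbf a_k$. Let $\mathbf a^{[j]}$ denote $\mathbf a$ with all but its first $j$ bits set to zero. For $t\in\{0,\dots,p\}^k$, define

$$\Phi(t)=\mathbf a_0\oplus\mathbf a_1^{[t_1]}\oplus\dots\oplus\mathbf a_k^{[t_k]} .$$

A unit step in $t$ changes at most one bit, so $\Phi$ does not increase distances.

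Suppose that $t_i=0$ and $t'_i=p$. The randomness of $\mathbf a_0$ and $\mathbf a_i$ makes $\Phi(t)$ and $\Phi(t')$ independent and uniform. They share a region with probability at most $u/n$. There are at most $k(p+1)^{2k}$ such pairs, and $uk\le k^2\le(p+1)^k$ because $k\ge4$.

By the union bound, for some $\Phi$ no such pair shares a region. The preimages of the regions then satisfy the hypotheses of Proposition 1, which gives the second inequality. □

The theorem also covers trees that split their leaves according to the data, provided the regions have short descriptions. Fix any family of at most $2^{\sqrt n}$ candidate regions, and draw $n$ uniform codes. By the Chernoff bound, a candidate of measure above $10/\sqrt n$ holds at most $\sqrt n$ codes with probability at most $e^{-4\sqrt n}$.

Thus, with probability at least $1-e^{-3\sqrt n}$, every index built from these candidates with at most $\sqrt n$ codes per region is $(\sqrt n/10)$-fine. The same asymptotic bound applies to it.

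## 4 One Partition for All Radii

We start from $d+1$ shifted grids on the space of patterns. We then move the boundaries between their territories, from coarse scales to fine ones, so that few territories meet near any lattice point.

In Sections 4.1–4.3, $X=\mathbb{Z}_D^d$ is a torus with $D$ even, and $\operatorname{dist}$ is its $\ell_1$ distance. A *labeling* is a map from $X$ to a fixed set of at most $m$ labels. The integer $m$ exceeds a sufficiently large absolute constant and satisfies

$$m\ge2d+1,\qquad m\ge\log|X|. \tag{4}$$

Put $\ell=\ln m$. For an integer scale $1\le\lambda\le\sqrt m$, set

$$\sigma=2000\lambda\ell,\qquad s=\lceil4\sigma^2\ell\rceil=O(\lambda^2\ell^3).$$

A set is *separated* if its points are at pairwise distance at least $s$.

### 4.1 One Round

One round labels most points consistently at scale $\lambda$. Its failures at distance $s$ are nearly independent. The square in the upper bound comes from this relation between $s$ and $\lambda$.

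**Proposition 2.** *For every labeling $F$, there are a random set $S\subseteq X$ and a random assignment $H$ of labels to $S$ such that:*

*(a) $H(x)\in F(B(x,10\sigma\sqrt\ell))$ for every $x\in S$;*

*(b) points of $S$ within distance $\lambda$ of each other receive the same label;*

*(c) $\Pr[Y\cap S=\emptyset]\le2^{-|Y|}$ for every separated set $Y$ with $|Y|\le2m$.*

**Proof.** For each label $z$ used by $F$, take an independent centered Gaussian field $g_z$ on $X$ with covariance

$$\mathbb E\,g_z(x)g_z(y)=\sigma^2e^{-\operatorname{dist}(x,y)/\sigma^2}.$$

This kernel is positive semidefinite. Indeed, an even cycle embeds isometrically in a binary cube, and hence so does $X$. On a cube the kernel is a multiple of a tensor power of a positive definite $2\times2$ matrix. Note that $g_z(x)-g_z(y)$ has variance at most $2\operatorname{dist}(x,y)$.

Define the *score* of $z$ at $x$ by

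$$v_z(x)=g_z(x)-\operatorname{dist}(x,F^{-1}(z)).$$

Call $x$ *tied* if its two highest scores differ by at most $\delta=18\lambda\sqrt\ell$. Call it *rough* if, for some $z$ and some $y\in B(x,\lambda)$,

$$|g_z(x)|>5\sigma\sqrt\ell\qquad\text{or}\qquad|g_z(y)-g_z(x)|>8\lambda\sqrt\ell .$$

Let $S$ consist of the points that are neither tied nor rough, and let $H(x)$ be the label of highest score.

For $x\in S$, comparing the scores of $H(x)$ and $F(x)$ gives (a). Within $B(x,\lambda)$ every score changes by at most $8\lambda\sqrt\ell+\lambda\le\delta/2$, which gives (b). For (c), we treat the two kinds of failure in turn.

*Tied points.* In the covariance matrix of $(g_z(y))_{y\in Y}$, the off-diagonal entries of a row sum to at most $2m\sigma^2m^{-4}\le\sigma^2/2$. The matrix therefore dominates $(\sigma/2)^2I$. We may write each $g_z(y)$ as an independent $N(0,\sigma^2/4)$ variable plus a remainder, with the remainders independent of these variables. Given the remainders, all scores on $Y$ are independent normal variables of standard deviation $\sigma/2$.

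Fix a point of $Y$, and let $b_z$ be the highest score there among labels other than $z$. The density of a standard normal $\xi$ at $t$ is at most $(\max\{t,0\}+1)\Pr[\xi\ge t]$. Also, $\Pr[\xi>2\sqrt\ell]\le m^{-2}$. Conditioning on $b_z$ and separating this tail gives

$$\Pr[b_z\le v_z\le b_z+\delta]\le m^{-2}+3\sqrt\ell\,\frac{2\delta}{\sigma}\Pr[v_z\ge b_z].$$

The probabilities $\Pr[v_z\ge b_z]$ sum to one. Hence the point is tied with probability at most $1/m+108/2000\le1/16$. By conditional independence, all points of $Y$ are tied with probability at most $16^{-|Y|}$.

*Rough points.* A *test* at $x$ is one of the following variables, together with a threshold $\theta$:

- $\pm g_z(x)/\sigma$, with $\theta=5\sqrt\ell$;
- $\pm(g_z(y)-g_z(x))/\sqrt{2\lambda}$ for $y\in B(x,\lambda)$, with $\theta=5\sqrt{\lambda\ell}$.

At a rough point, some test exceeds its threshold. Each test has variance at most one. Two tests at different points of $Y$ have covariance at most

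$$4\sigma^2e^{-(s-2\lambda)/\sigma^2}\le4\sigma^2m^{-3}\le\frac1{2m}$$

in absolute value, since $\lambda\le\sqrt m$ and $m$ is large.

Choose one test $(\xi_y,\theta_y)$ at each $y\in Y$. Their covariance matrix has norm at most two. The Gaussian tail bound for $\sum_y\theta_y\xi_y$ shows that all of them exceed their thresholds with probability at most $\prod_ye^{-\theta_y^2/4}$.

Since $|B(x,\lambda)|\le m^\lambda$, the sum of $e^{-\theta^2/4}$ over all tests at one point is at most

$$m\left(2m^{-6}+2m^{\lambda}m^{-6\lambda}\right)\le1/16 .$$

Thus all points of $Y$ are rough with probability at most $16^{-|Y|}$.

Both bounds also hold for subsets of $Y$. If $Y\cap S=\emptyset$, then $Y$ splits into a tied part and a rough part, one of which has at least $|Y|/2$ points. Summing over the splits gives $2^{|Y|}16^{-|Y|/2}=2^{-|Y|}$. □

### 4.2 One Scale

We now repeat the round. The points that fail every time are gathered into islands whose separation grows with their size. This is what later allows different scales to coexist.

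**Proposition 3.** *For every labeling $F$, there are a labeling $F'$ and a family of weighted subsets of $X$, called islands, such that:*

*(a) $F'(x)\in F(B(x,10\sigma\sqrt\ell))$ for every $x$;*

*(b) every ball of radius $\lambda/2$ carries $O(\lambda^2\ell^5)$ labels of $F'$ or lies inside an island;*

*(c) every island has a weight $w\in[s,sm]$ and diameter at most $13w\ell$;*

*(d) the distance between two islands exceeds twice the smaller of their weights.*

**Proof.** Apply Proposition 2 to $F$ in $\kappa=\lceil40s\ell^2\rceil$ independent rounds. Give each point its label from the first round in which it belongs to $S$. If there is no such round, call the point *bad* and keep its label under $F$. This defines $F'$ and gives (a). A ball of radius $\lambda/2$ with no bad point carries at most $\kappa=O(\lambda^2\ell^5)$ labels.

A *witness* is a separated set of $t$ points, with $m\le t<2m$, that has a spanning tree of total length at most $12st\ell$. A witness can be encoded by a starting point and a walk around its tree. The walk uses at most $25st\ell$ symbols, each being one of the $2d$ unit steps or an instruction to mark the current point. By (4), the number of witnesses of size $t$ is at most

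$$2^m\,m^{25st\ell}\le2^{38st\ell^2}.$$

Each is entirely bad with probability at most $2^{-\kappa t}$. The expected number of entirely bad witnesses is therefore less than one. Fix an outcome with none.

Choose a maximal separated set of bad points, and put each of its points in its own group. While two groups $A,A'$ satisfy

$$\operatorname{dist}(A,A')\le6s\min\{|A|,|A'|\},$$

merge them. By induction, a group of $t$ points has a spanning tree of length at most $6st\log t$. The induction step is the inequality

$$t_1\log t_1+t_2\log t_2+t_1\le(t_1+t_2)\log(t_1+t_2)\qquad(t_1\le t_2).$$

No group reaches $m$ points. The first to do so would have fewer than $2m$ points and would be a witness, because $\log 2m\le2\ell$.

For each final group $A$, let its island be the $2s$-neighborhood of $A$, with weight $w=s|A|$. Its diameter is at most $12w\ell+4s\le13w\ell$, which gives (c). Islands of weights $w\le w'$ are at distance greater than $6w-4s\ge2w$, which gives (d).

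Finally, every bad point is within $s$ of a chosen point. A ball of radius $\lambda/2$ containing it lies within $s+\lambda\le2s$ of that point. This completes (b). □

### 4.3 All Scales

**Proposition 4.** *For every labeling $F$, there is a labeling $G$ such that, for every $x\in X$ and every integer $r\ge1$,*

$$G(x)\in F(B(x,m^3))\qquad\text{and}\qquad|G(B(x,r))|=O(r^2\ell^{10}).$$

**Proof.** Put $\beta=\lceil10^6\ell^{3/2}\rceil$ and $\lambda_j=\beta^j$. Let $J$ be the largest index with $\lambda_J\le\sqrt m$, and set $F_{J+1}=F$. For $j=J,\dots,0$, apply Proposition 3 to $F_{j+1}$ at scale $\lambda_j$. This gives a labeling $F_j$ and the islands of *level* $j$.

Step $j$ moves labels by at most $20000\lambda_j\ell^{3/2}\le\lambda_{j+1}/8$. Summing these distances gives

$$F_0(y)\in F_j(B(y,\lambda_j/4))\qquad(0\le j\le J+1). \tag{5}$$

Choose a *root* point in each island. If $x$ lies in no island, put $G(x)=F_0(x)$. Otherwise, take the island of highest level that contains $x$, and let $G(x)$ be the label of its root under $F_0$. This is well defined because islands of one level are disjoint. Every island has diameter $O(m^2\ell^4)$, so (5) with $j=J+1$ proves the first claim.

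For the second claim, let $j$ be least with $\lambda_j\ge56r\ell$. Then $\lambda_j=O(r\ell^{5/2})$. If $j>J$, the total number of labels is at most $m<\lambda_j^2$, and we are done. Assume that $j\le J$.

Call an island *heavy* if its weight is at least $r$. By Proposition 3(d), $B(x,r)$ meets at most one heavy island of each level, hence at most $J+1\le\ell$ in total. Proposition 3(b) leaves two cases.

*Case 1: $B(x,\lambda_j/2)$ lies in an island of level $j$.* Every point of $B(x,r)$ then takes its label from an island of level at least $j$. All such islands are heavy, so at most $\ell$ labels occur.

*Case 2: $B(x,\lambda_j/2)$ carries $O(\lambda_j^2\ell^5)$ labels of $F_j$.* Consider a point of $B(x,r)$ that does not take its label from a heavy island. By Proposition 3(c), its label is $F_0(y)$ for some $y$ with

$$\operatorname{dist}(x,y)\le r+13r\ell\le\lambda_j/4 .$$

By (5), this label belongs to $F_j(B(x,\lambda_j/2))$. The number of labels is therefore $O(\lambda_j^2\ell^5)+\ell=O(r^2\ell^{10})$. □

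### 4.4 Partitioning by Hamming Weight Patterns

**Theorem 2 [One Partition for All Radii].** *For every $0<\varepsilon<1/2$ there is a constant $C$ with the following property. If $n\ge C$ and $(\log n)^C\le p\le n$, then $\{0,1\}^p$ has an $n^3$-fine partition with*

$$P(r)\le C\min\{r^2(\log\log n)^{10},\ h\}\qquad\text{for all }1\le r\le p^\varepsilon .$$

*The region of a code depends only on its pattern $Q_d$, where $d=O(h)$.*

**Proof.** Put

$$\gamma=\tfrac12-\varepsilon,\qquad d=\lceil6h/\gamma\rceil,\qquad R=\lfloor p^\varepsilon\rfloor,\qquad D=6R(d+1).$$

For $z\in\{0,\dots,d\}$, let grid $z$ divide $\mathbb{Z}^d$ into boxes of side $D$ with lower corners at $6Rz(1,\dots,1)+D\mathbb{Z}^d$.

Say that a coordinate $x_i$ *blocks* grid $z$ if $x_i-6Rz$ is congruent modulo $D$ to an integer in $[-3R,3R)$. Each coordinate blocks exactly one grid, so some grid is unblocked. Let $F(x)$ be the first such grid. Then $B(x,3R)$ lies in one box of grid $F(x)$.

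The labeling $F$ is periodic, so it is defined on $\mathbb{Z}_D^d$. For large $C$ we have $D\le p$, and (4) holds with some $m=\Theta(\log n)$ satisfying $m^3\le R$. Take $G$ from Proposition 4 and extend it periodically. Then

$$B(x,2R)\text{ lies in one box of grid }G(x). \tag{6}$$

The *key* of a code with pattern $x$ consists of the label $G(x)$ and the box of that grid containing $x$. A region consists of all codes with the same key.

Two codes in a ball of radius $r\le R$ have patterns within distance $2R$. By (6), if their labels agree, then so do their keys. The ball therefore meets at most $\min\{O(r^2\ell^{10}),\,d+1\}$ regions, where $\ell=O(\log\log n)$.

It remains to bound the measure. A uniform string of length $b$ has any given weight with probability at most $b^{-1/2}$. A region contains at most $D^d$ patterns, so for large $C$ its measure is at most

$$\left(\frac{D}{\sqrt{\lfloor p/d\rfloor}}\right)^{d}=\left(O(d^{3/2}p^{-\gamma})\right)^d\le p^{-\gamma d/2}\le n^{-3}.\qquad\square$$

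### 4.5 Storage and Computational Costs

Take $\varepsilon=1/100$ in Theorem 2, with $n$ an upper bound on the size of the dataset. We work on a RAM with words of $\Theta(\log n)$ bits.

For large $C$, the torus has $D^d\le p^{2\varepsilon d}\le n^{1/3}$ points. For each point, a table lists the labels of $G$ in order of their distance from that point, together with those distances. The table does not depend on the data, and we do not count the time to prepare it. Keys have $O(\log n)$ bits and are stored in a binary trie. The total storage, including the table and the codes, is $O(np)$ bits.

*Insert.* Compute the pattern, read its label from the table, and store the code under its key. This takes $O(p)$ time.

*Search.* Let $x$ be the pattern of the query. For each label $z$ within distance $r$ of $x$, probe the key formed by $z$ and the box of grid $z$ containing $x$. Check each retrieved code against the query. By (6), this finds every $r$-neighbor when $r\le R$.

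For $n$ independent uniform codes, no two share a region with probability at least $1-1/n$. On this event, every query of every radius $r\le p^{1/100}$ takes time

$$O\!\left(p\cdot\min\{r^2(\log\log n)^{10},\ \log n/\log p\}\right).$$

To increase the radius, as in $K$ nearest neighbor search, the algorithm continues along the same list. No region is probed twice.

## 5 Forests on Substrings

The forest suggested in [1] splits each code into $u\le r$ substrings, indexes each one, and searches every tree with radius $r'=\lfloor r/u\rfloor$. Suppose that the substrings have length $p'=p/u\ge2$ and that each tree is an $n$-fine partition. Put $h'=\log n/\log p'$.

The worst queries for the separate trees can be concatenated. By Theorem 1, some query therefore makes

$$\Omega\!\left(u\min\{r'^2/\log 2r',\ h'\}\right)$$

probes. When $p'$ and $r'$ satisfy the hypotheses of Theorem 2, this is attained within a factor $(\log\log n)^{O(1)}$. In particular, for $r'\le\sqrt{h'}$ the best such forest makes $r^2/u$ probes, up to that factor. This interpolates between one tree and multi-index hashing.

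For arbitrary indexes with $u$ copies, the second alternative of Theorem 1 gives only about $r^2/u^2$ probes. We have not closed this gap of a factor $u$.

## 6 Conclusion

We studied the worst-case number of regions that a Hamming range query meets in a partition into regions of measure at most $1/n$. For the code lengths and radii of Theorem 2, the optimum is $\min\{r^2,\log n/\log p\}$ up to a power of $\log\log n$. One partition of the Hamming weight patterns attains it for all these radii at once.

It remains open whether such a partition can be evaluated efficiently without a table, and whether an index with $u$ copies can do substantially better than $\min\{r^2,h\}/u$ probes.
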